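# O(d)-Equivariant INR-Nets of Bounded Order Are Universal in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An INR-Net processes a continuous signal by alternating integral operators with pointwise nonlinearities. It can be made equivariant to the orthogonal group O(d) by placing its features on k-tuples of points and using invariant kernels. Group convolution places features on full frames, which have d vectors. For point clouds, message passing on tuples provably needs k to grow linearly with d. We show that no growth is needed when the tuples range over a continuous domain. For signals with scalar channels on the unit ball or sphere of ℝ^d, ReLU networks with k = 48 approximate every continuous O(d)-equivariant map between L² spaces, uniformly on compact sets and for every d. Depth, width and kernel degree are unrestricted. The proof rests on a structure theorem for arbitrary real polynomials. Starting from 43 generic vectors, their gradients generate exactly the subspace fixed by the orthogonal symmetries that fix those vectors.

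## 1 Introduction

Implicit neural representations (INRs) store a signal as a function that can be evaluated anywhere. Wang and Golland [1] introduced INR-Nets to learn from such functions and proved that they are universal approximators. Because no grid is involved, these networks can respect continuous symmetries, and [1] names equivariance as a reason to use polynomial kernels.

However, the universality proof in [1] addresses individual locations with cutoff functions, and these break the symmetry. The standard way to keep both properties is to move the features to the symmetry group. For O(d), a feature then depends on d vectors, and each layer integrates over d(d−1)/2 dimensions. Discrete theory suggests that this cost is unavoidable. Message passing on k-tuples from a point cloud in ℝ^d cannot identify every cloud unless k is at least a constant multiple of d (Section 2).

In this paper we show that the cost is avoidable for continuous signals. Features that depend on 48 points suffice in every dimension. The result makes no genericity assumption on the signals, so it covers those with large or approximate symmetries.

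The reason is algebraic. A few random vectors, passed repeatedly through the gradients of a signal's moments, generate further vectors. We prove that this process can stop short of a full frame only when the signal has a true symmetry that accounts for the missing directions.

We make three contributions:

- We prove that ReLU INR-Nets of order 48 are universal for O(d)-equivariant and O(d)-invariant maps of scalar-channel signals on the ball or sphere, in every dimension.
- We prove that 42 generic vectors generate a subalgebra on whose orthogonal complement a given cubic form vanishes.
- We deduce second-order rigidity and bounded generation for arbitrary families of polynomials.

## 2 Related Work

**Equivariant networks on continuous domains** Spherical networks keep their features either on the sphere [2] or on the rotation group [3]. Kondor and Trivedi [4] describe the linear layers for general compact groups. Yarotsky [5] proves universality through group averaging, through polynomial invariants, and for steerable networks in the plane. Kumagai and Sannai [6] prove it for group convolutional networks. We know of no earlier result for general signals in which the number of points per feature is independent of d. Our passage from orbit separation to approximation is standard [5, 7].

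**Point clouds and graphs** Complete architectures are known for point clouds in ℝ³ [8, 9]. In ℝ^d, the (d−1)-dimensional Weisfeiler–Leman test is complete [10]. Linear growth is necessary for that test: a graph on d vertices can be realized as a two-distance set in ℝ^d, so the bound of Cai, Fürer and Immerman [11] applies. Tensor order must also grow for some permutation groups [12]. In these lower bounds, tuples range over a fixed finite set. Our use of random vectors is related to random node initialization [13] and weighted frames [14].

**Invariant theory** Mendes and Radeschi [15, 16] study polynomial algebras that are closed under the Laplacian, together with their extensions to several vector variables. In one variable, such an algebra need not consist of the invariants of any group, as the inhomogeneous isoparametric polynomials show [17]. When a group is given, its generic stabilizers can be found by classification [18]. In our problem no group is given, and the proof must produce one. The idea of extracting a Clifford system from the eigenspaces of a cubic form comes from Cartan's work on isoparametric cubics [19] and its development in [20].

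## 3 Principles of Equivariant INR-Nets

We define the networks, state the approximation result, and then state the three algebraic results behind it.

### 3.1 Preliminaries and Layers

Let V = ℝ^d with d ≥ 2. Let Ω be its closed unit ball or unit sphere, with normalized measure. A signal is an element f of L²(Ω, ℝ^c). An orthogonal map O sends f to f∘O⁻¹, so the channels are scalars.

An **INR-Net of order k** first lifts its input to g(x₁,…,x_k) = f(x₁). It then applies finitely many layers

$$
\mathcal H[g](\mathbf x)=\mathrm{ReLU}\Big(Ag(\mathbf x)+b+\int_{\Omega^k}K(\mathbf x,\mathbf x')\,g(\mathbf x')\,d\mathbf x'\Big),\qquad \mathbf x\in\Omega^k. \tag{1}
$$

Here A is a matrix and b is a vector. Each entry of K is a polynomial in the inner products of the 2k vectors in **x** and **x**′. Finally, the network combines its channels linearly and averages over x₂,…,x_k. For a vector output, it also averages over x₁. Every such network is equivariant, or invariant in the case of a vector output.

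### 3.2 Approximation

**Property 1 (Universality at Order 48)** *Let d ≥ 2, let 𝒦 ⊂ L²(Ω, ℝ^c) be compact, and let ℛ : L²(Ω, ℝ^c) → L²(Ω, ℝ^{c′}) be continuous and O(d)-equivariant. For every ε > 0 there is an INR-Net 𝒯 of order 48 with*

$$
\sup_{f\in\mathcal K}\|\mathcal R[f]-\mathcal T[f]\|_{L^2}<\varepsilon .
$$

*The same holds for continuous invariant maps into ℝ^{c′}.*

The proof is in Appendix B.3. It has four steps:

1. Encode f by its moment polynomials v ↦ ∫⟨v,y⟩^p f_i(y) dy.
2. Draw 43 random vectors and close them under linear combinations and the gradients of these polynomials.
3. Record the inner products of the resulting vectors and the traces of products involving the Hessians at them. A network can compute every moment of this record.
4. Show that the distribution of the record determines f up to O(d), and apply the Stone–Weierstrass theorem.

The difficulty lies in step 4, because the vectors in step 2 need not span V.

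### 3.3 Generation and Rigidity

A symmetric trilinear form τ on V defines a commutative product by ⟨uv,w⟩ = τ(u,v,w).

**Property 2 (Cubic Forms)** *For every d and every τ, there is a dense set of 42-tuples in V whose generated subalgebra Z satisfies τ(Z^⊥, Z^⊥, Z^⊥) = 0.*

Appendix B.1 gives the proof. Fix one generator, and let W be the part common to all generic subalgebras that contain it. If τ does not vanish on W^⊥, perturbation theory for an extreme eigenvalue yields a subspace B ⊂ W^⊥ that acts as a Clifford system, up to errors of small rank. Generic vectors then generate all of B. Hence B ⊂ W, a contradiction.

Now let ℱ = (Φ_i) be a countable family of real polynomials on V. A **word** in z = (z₁,…,z_n) is an expression built from the z_j by linear combinations and the maps ∇Φ_i. The values of all words form a subspace ⟨z⟩. It is the smallest subspace that contains z and is mapped into itself by every ∇Φ_i. We call z **regular** if dim⟨z⟩ is maximal among n-tuples. Almost every tuple is regular.

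**Property 3 (Second-Order Rigidity)** *Let (Φ_i) and (Φ′_i) be two families with the same index set, and let z ∈ V⁴³ be regular for both. Let W = ⟨z⟩ for the first family. If each Φ_i − Φ′_i vanishes on W together with all its first and second derivatives, then Φ_i = Φ′_i on V for all i.*

A **symmetry** of ℱ is an orthogonal map O with Φ_i∘O = Φ_i for all i.

**Property 4 (Bounded Generation)** *If z ∈ V⁴³ is regular for ℱ, then ⟨z⟩ is the subspace fixed by all symmetries of ℱ that fix z. In particular, ⟨z⟩ = V whenever ℱ has finitely many symmetries.*

Both properties are proved in Appendix B.2.

## 4 Design and Discretization

**Roles of the points** One of the 48 points is the location of the output. Another 43 are the random vectors of step 2. The last four hold tensor indices during contractions. Each layer therefore integrates over at most 48d dimensions, which is linear in d.

**Numerical integration** The integrals can be replaced by sample means, as in [1]. Fix a network, a compact set of signals in C(Ω, ℝ^c), and an equidistributed sequence in Ω⁴⁸. The exact integrands of each layer form a compact set of continuous functions, so their sample means converge uniformly. The sampled layers are Lipschitz in the supremum norm, uniformly in the sample size. By induction over the layers, the sampled network converges uniformly to the exact one.

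## 5 Discussion and Limitations

**The constant** We have not optimized the number 48. It improves on full frames only when d > 48. The smallest order that works in all dimensions remains open.

**Cost** We give no bounds on depth, width, kernel degree or sample size. The separation argument uses only moments, so it also applies to finite measures, including the point clouds obtained from [11]. It does not give an efficient isomorphism test.

**Reflections** Property 1 fails if O(d) is replaced by SO(d). When 2k < d, any 2k vectors are fixed by a reflection, so every SO(d)-invariant kernel is O(d)-invariant. The network's vector outputs then agree on a signal and its mirror image.

## 6 Conclusion

For scalar-channel signals on the ball or sphere, universal O(d)-equivariant networks need only a fixed number of points per feature. The growing hierarchy that governs graphs and point clouds collapses when the points range over the whole domain.

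## References

[1] C. J. Wang and P. Golland. Deep learning on implicit neural datasets. arXiv preprint, 2022.

[2] C. Esteves, C. Allen-Blanchette, A. Makadia and K. Daniilidis. Learning SO(3) equivariant representations with spherical CNNs. ECCV, 2018.

[3] T. Cohen, M. Geiger, J. Köhler and M. Welling. Spherical CNNs. ICLR, 2018.

[4] R. Kondor and S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. ICML, 2018.

[5] D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constructive Approximation* 55, 2022.

[6] W. Kumagai and A. Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882, 2020.

[7] M. Pacini, M. Petrache, B. Lepri, S. Trivedi and R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.

[8] N. Dym and H. Maron. On the universality of rotation equivariant point cloud networks. ICLR, 2021.

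[9] N. Dym, T. Amir, G. C. Dang and C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

[10] V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache and P. Barceló. Three iterations of (d−1)-WL test distinguish non isometric clouds of d-dimensional points. NeurIPS, 2023.

[11] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[12] H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. ICML, 2019.

[13] R. Abboud, İ. İ. Ceylan, M. Grohe and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[14] N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[15] R. Mendes and M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.* 30, 2020.

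[16] R. Mendes and M. Radeschi. Maximality of Laplacian algebras, with applications to invariant theory. *Ann. Mat. Pura Appl.* 202, 2023.

[17] D. Ferus, H. Karcher and H. F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177, 1981.

[18] W.-C. Hsiang and W.-Y. Hsiang. Differentiable actions of compact connected classical groups II. *Ann. of Math.* 92, 1970.

[19] É. Cartan. Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques. *Math. Z.* 45, 1939.

[20] N. Nadirashvili, V. Tkachev and S. Vlăduţ. *Nonlinear Elliptic Equations and Nonassociative Algebras*. AMS, 2014.

[21] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[22] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

[23] C. Procesi. The invariant theory of n×n matrices. *Adv. Math.* 19, 1976.

# Appendix

Appendix A lists the standard facts that we use. Appendix B proves Property 2, then Properties 3 and 4, and finally Property 1. We write P_E for the orthogonal projection onto a subspace E, and D^sΦ for the s-th derivative of Φ.

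## A Background

**Fact 1 (Generic spans and spectra)** Let Z(y) be the span of the values at y of a set of polynomial maps. The points where dim Z(y) is maximal form a nonempty Zariski-open set, and P_{Z(y)} is smooth there. Such a set is open, dense and of full measure.

For a polynomial family of Hermitian matrices, the number of distinct eigenvalues is likewise maximal on a nonempty Zariski-open set. On that set, the eigenvalues and eigenprojections are locally smooth. Moreover, the compression of any directional derivative of the family to an eigenspace is a scalar [21, Ch. II].

**Fact 2 (Transport [21, Ch. II])** Let P(t) be a smooth family of orthogonal projections. The solution of $\dot O_t=(\dot PP-P\dot P)O_t$ with O₀ = I is orthogonal and carries the range of P(0) to that of P(t). Its generator maps the range of P(t) into the kernel, and the kernel into the range. If Pw = w and Pẇ = 0 along a smooth curve w(t), then w(t) = O_t w(0).

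**Fact 3 (Schur's lemma)** Fix a set of symmetric operators, and call their common invariant subspaces *modules*. Every module is an orthogonal sum of irreducible ones. The endomorphisms of an irreducible module B form a division algebra, whose symmetric elements are scalars. If this algebra has dimension δ, and a module S contains ν copies of B, then Hom(B,S) and Hom(S,B) have dimension νδ.

**Fact 4 (Orthogonal invariants)** An O(d)-invariant polynomial in several vectors is a polynomial in their inner products [22]. Two finite families of real d×d matrices are simultaneously orthogonally similar if all corresponding products of the matrices and their transposes have equal traces [23]. Compactness of O(d) extends the second statement to countable families.

## B Proofs

### B.1 Proof of Property 2 (Cubic Forms)

Write L_u v = uv. Each L_u is symmetric. Fix x ∈ V such that L_x has the maximal number of distinct eigenvalues.

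For y ∈ V⁴¹, let Z_y be the subalgebra generated by x, y₁,…,y₄₁. Let Y be the set of y for which its dimension is maximal, and put

$$
W=\bigcap_{y\in Y}Z_y,\qquad U=W^\perp .
$$

The admissible x are dense in V, and Y is dense in V⁴¹. Since Z_y^⊥ ⊂ U for y ∈ Y, it suffices to prove τ(U,U,U) = 0.

Let 𝔄 be the algebra of operators that commute with P_{Z_y} for all y ∈ Y. From now on, modules are taken with respect to these projections. Thus a subspace is a module exactly when its projection lies in 𝔄.

The algebra 𝔄 is closed under transposition. It preserves W, U and each Z_y with y ∈ Y. It contains P_W, and it contains L_w for all w ∈ W, including L_x. Continuity of P_{Z_y} on Y gives the following principle.

**(P)** *A vector that lies in Z_y for a dense set of y ∈ Y lies in W. A symmetric operator that preserves Z_y for a dense set of y ∈ Y lies in 𝔄.*

Let E_λ denote the eigenspaces of L_x.

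**Lemma 1** *Fix an eigenvalue λ, and put $R=\sum_{\lambda'\ne\lambda}(\lambda-\lambda')^{-1}P_{E_{\lambda'}}\in\mathfrak A$. There are ℓ ∈ W and a symmetric Q ∈ 𝔄 such that*

$$
pp=|p|^2\ell,\qquad L_pRL_p=|p|^2Q\qquad\text{for all }p\in E_\lambda. \tag{2}
$$

**Proof:** By Fact 1, λ extends to a smooth eigenvalue of constant multiplicity near x. Fix u ∈ V. Let p(t) be the projection of p onto the corresponding eigenspace of L_{x+tu}, so that

$$
(L_x+tL_u-\lambda(x+tu))\,p(t)=0 .
$$

Write P = P_{E_λ}. The first derivative at t = 0 gives $PL_up=\dot\lambda p$ and $(I-P)\dot p=RL_up$. The first of these holds for every p ∈ E_λ. Applying P to the second derivative therefore gives $2PL_uRL_up=\ddot\lambda p$.

Take inner products with p and use L_u p = L_p u. This yields (2) with ℓ = ∇λ(x) and Q = ½∇²λ(x).

For a dense set of y, the vector p = Py₁ is nonzero, and it lies in Z_y. By (2), Z_y then contains ℓ and is preserved by Q. Now apply (P). □

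For the rest of this subsection, suppose that τ(U,U,U) ≠ 0. Choose λ to be the **largest** eigenvalue with τ(E_λ∩U, U, U) ≠ 0, and take R, ℓ, Q from Lemma 1. Choose an irreducible module B ⊂ E_λ∩U with τ(B,U,U) ≠ 0. Let m = dim B, and let δ be the dimension of its division algebra 𝔻 = P_B𝔄P_B.

**Lemma 2** *We have m > 40δ. If 0 ≠ p ∈ B, u ∈ U and u ⊥ 𝔄p, then pu ∈ U, and*

$$
pu=0\iff\langle u,Qu\rangle=0. \tag{3}
$$

**Proof:** If m ≤ 40δ, then P_B y₁,…,P_B y₄₀ span B over 𝔻 for a dense set of y. Then (P) gives B ⊂ W, which is impossible.

For w ∈ W we have ⟨pu,w⟩ = ⟨u,L_w p⟩ = 0, so pu ∈ U. By the choice of λ, the vector pu has no component in E_{λ′} for λ′ > λ. For p′ ∈ E_λ, polarizing (2) gives

$$
\langle pu,p'\rangle=\langle p,p'\rangle\langle \ell,u\rangle=0.
$$

Thus pu lies in the sum of the eigenspaces below λ, where R is positive definite. Since ⟨pu,R(pu)⟩ = |p|²⟨u,Qu⟩, we obtain (3). □

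Put S = QU, N = dim S and U₀ = U ∩ ker Q. Then U is the orthogonal sum of the modules S and U₀.

**Lemma 3** *We have τ(B,U₀,U) = 0 and N ≥ m − δ.*

**Proof:** Let M ∈ 𝔄 have range in U₀. We first show that (Mp)p is the same vector for all unit p ∈ B.

Let p, p′ ∈ B be unit vectors with p′ ⊥ 𝔄p. By (3), (Mp)p′ = (Mp′)p = 0. For every M′ ∈ 𝔄,

$$
\langle M'(p+p'),p-p'\rangle=\langle M'p,p\rangle-\langle M'p',p'\rangle=0,
$$

because the symmetric part of P_B M′P_B is a scalar on B. Hence M(p+p′) ⊥ 𝔄(p−p′), and (3) gives (M(p+p′))(p−p′) = 0. Expanding this product yields (Mp)p = (Mp′)p′.

Since dim P_B𝔄p = δ and m > 2δ, any two unit vectors in B admit a common choice of p′. So (Mp)p is constant. Taking p proportional to P_B y₁ and using (P), we see that this constant lies in W.

Now let u ∈ U₀, and let p ∈ B be a unit vector. The projection onto 𝔄p commutes with P_{U₀}. We may therefore write u = Mp + u′, where M ∈ 𝔄 has range in U₀, and u′ ∈ U₀ is orthogonal to 𝔄p. Then pu = (Mp)p ∈ W. This proves the first claim, and it follows that S ≠ 0.

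Choose u ≠ 0 in an irreducible module inside an eigenspace of Q on S. Then ⟨u,Qu⟩ ≠ 0, and dim P_B𝔄u ≤ δ by Fact 3. By Lemma 2, the map p ↦ pu is injective on B ∩ (𝔄u)^⊥ and takes values in U. By the first claim, those values lie in S. Hence N ≥ m − δ. □

For p, p′ ∈ B, define the following operators on S:

$$
T_p=P_SL_p|_S,\qquad R_S=P_SR|_S,\qquad C(p,p')=T_pR_ST_{p'}-T_{p'}R_ST_p .
$$

Each C(p,p′) is skew-symmetric.

**Lemma 4** *If p₁,…,p₄ ∈ B are orthonormal, then C(p₁,p₂) and C(p₁,p₂) − C(p₃,p₄) both have rank at least N/8.*

**Proof:** By Lemma 3, L_p restricted to S equals T_p + J_p, where J_p = P_W L_p|_S. The transpose of J_p sends w ∈ W to P_S L_w p. Fact 3 and Lemma 2 therefore give

$$
\operatorname{rank}J_p\le\dim\operatorname{Hom}(B,S)\le \delta N/m\le N/40=:\kappa .
$$

Let Q_S = Q|_S, which is invertible. Since R preserves U and W, identity (2) becomes

$$
T_pR_ST_p+J_p^{\top}RJ_p=|p|^2Q_S. \tag{4}
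$$

Extend the given vectors to an orthonormal set p₁,…,p₅, and put $h_{ij}=Q_S^{-1}T_{p_i}R_ST_{p_j}$. Write F ≡_t G when rank(F−G) ≤ tκ. Then

$$
h_{ii}\equiv_1 I,\qquad h_{ij}\equiv_2-h_{ji}\ \ (i\ne j),\qquad h_{ij}h_{jl}\equiv_1h_{il}. \tag{5}
$$

The first two relations are (4) and its polarization. For the third, use the identity rank(FG−I) = rank(GF−I) for square matrices. It shows that $R_ST_{p_j}Q_S^{-1}T_{p_j}\equiv_1I$.

From (5),

$$
h_{51}h_{12}h_{51}\equiv_1h_{52}h_{51}\equiv_2-h_{25}h_{51}\equiv_1-h_{21}\equiv_2h_{12},
$$

$$
h_{51}h_{34}h_{51}\equiv_1h_{51}h_{31}h_{14}h_{51}\equiv_6-h_{51}h_{13}h_{41}h_{15}\equiv_2-h_{53}h_{45}\equiv_4-h_{35}h_{54}\equiv_1-h_{34}.
$$

So F = h₁₂ − h₃₄ satisfies F + h₅₁Fh₅₁ ≡₂₀ 2h₁₂. Also h₁₂h₂₁ ≡₂ I, so rank h₁₂ ≥ N − 2κ. Hence rank F ≥ N/2 − 11κ.

Finally,

$$
Q_S^{-1}C(p_1,p_2)\equiv_2 2h_{12},\qquad Q_S^{-1}\big(C(p_1,p_2)-C(p_3,p_4)\big)\equiv_4 2F.
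$$

Both ranks are therefore at least N/2 − 15κ = N/8. □

For s ∈ S⁴⁰, define a skew-symmetric operator Θ(s) on B by

$$
\langle p,\Theta(s)p'\rangle=\sum_{a=1}^{20}\langle s_{2a-1},C(p,p')s_{2a}\rangle. \tag{6}
$$

**Lemma 5** *For some s, the operator Θ(s) has m distinct complex eigenvalues.*

**Proof:** Suppose not. Let s be any point at which the number of distinct eigenvalues is maximal, and choose a multiple eigenvalue. Apply Fact 1 to iΘ. Every directional derivative $\dot\Theta$ at s then compresses to a scalar on the chosen eigenspace.

*Case 1: the eigenvalue is zero.* Choose real orthonormal vectors p₁, p₂ in the kernel. Then $\langle p_1,\dot\Theta p_2\rangle=0$ for every direction.

*Case 2: the eigenvalue is nonzero.* The eigenspace is orthogonal to its complex conjugate. It therefore contains p₁ + ip₂ and p₃ + ip₄ for some real orthonormal p₁,…,p₄. Comparing the two diagonal entries of the compression gives $\langle p_1,\dot\Theta p_2\rangle=\langle p_3,\dot\Theta p_4\rangle$ for every direction.

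In either case, differentiate (6) in each s_a. This shows that all of s₁,…,s₄₀ lie in the kernel of one of the operators in Lemma 4.

The tuples with that property form a semialgebraic set. The frame contributes at most 4m parameters, so the dimension of this set is at most

$$
4m+40\cdot\tfrac78N=4m+35N<40N.
$$

The last inequality holds because 5N ≥ 5(m−δ) > 4m. But s was an arbitrary point of a nonempty open subset of S⁴⁰, a contradiction. □

**Proof of Property 2:** Put s_a = P_S y_a for a ≤ 40. A real operator with distinct eigenvalues has a cyclic vector. By Lemma 5, the determinant of the vectors

$$
\Theta(s)^jP_By_{41},\qquad 0\le j<m,
$$

is thus a nonzero polynomial in y. These vectors span B for a dense set of y ∈ Y.

Equation (6) can be written in terms of the product as

$$
\Theta(s)p=P_B\sum_{a=1}^{20}\Big(s_{2a-1}\,(R_ST_ps_{2a})-s_{2a}\,(R_ST_ps_{2a-1})\Big).
$$

Here T_p s_a = P_S(ps_a), and P_B, P_S and R belong to 𝔄. So Θ(s) preserves B ∩ Z_y, which contains P_B y₄₁. It follows that B ⊂ Z_y for a dense set of y ∈ Y. By (P), B ⊂ W, which contradicts 0 ≠ B ⊂ U. □

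### B.2 Proofs of Properties 3 and 4 (Rigidity and Generation)

In this subsection z ∈ V⁴³, W = ⟨z⟩ and U = W^⊥. Let Φ be any member of the family. We use two observations.

First, ∇Φ maps W into W. At points of W, its derivatives in directions from W therefore also lie in W. In particular, ∇²Φ(w) preserves both W and U when w ∈ W.

Second, suppose that z is regular and that w ∈ W is close to z₁. Then (w,z₂,…,z₄₃) is regular and generates a subspace of W of the same dimension. It therefore generates W. We call this step *exchanging the first generator*.

**Lemma 6** *If z is regular, then D³Φ(w) vanishes on U×U×U for every w ∈ W.*

**Proof:** By the first observation, W is a subalgebra for τ = D³Φ(z₁), and it contains z₂,…,z₄₃. Apply Property 2 for each fixed z₁. This proves the claim at w = z₁ for a dense set of regular tuples. Continuity of P_W extends it to all regular tuples.

Exchanging the first generator gives the claim for all w ∈ W near z₁. The form D³Φ(w) is polynomial in w, so the claim holds on all of W. □

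Fix a regular z and a vector u ∈ U. For small t, define z(t) by keeping z₂,…,z₄₃ fixed and solving

$$
\dot z_1(t)=P_{U(t)}u,\qquad z(0)=z,
$$

where W(t) = ⟨z(t)⟩ and U(t) = W(t)^⊥. Let O_t be the transport of Fact 2 for P_{W(t)}.

**Lemma 7** *The polynomials Φ∘O_t and Φ agree on W, together with their first and second derivatives. Moreover, $\Delta=\dot O_0$ satisfies Δz₁ = u. It is determined by z, u, and the gradients and Hessians of the family on W.*

**Proof:** For a word X, write X_t = X(z(t)). The chain rule gives

$$
\tfrac{d}{dt}\nabla\Phi(X_t)=\nabla^2\Phi(X_t)\dot X_t. \tag{7}
$$

By induction on the word, $\dot X_t\in U(t)$. Fact 2 then gives X_t = O_t X₀.

Equation (7) at t = 0 determines Δ on W from the stated data. Since Δ is skew-symmetric and maps U into W, it is determined everywhere.

We now compare Φ∘O_t with Φ at an arbitrary point X₀ of W. The value Φ(X_t) is constant, because ∇Φ(X_t) ∈ W(t) is orthogonal to $\dot X_t$. Since ∇Φ(X) is itself a word, ∇Φ(X_t) = O_t∇Φ(X₀). So the gradients agree on W. Differentiating this equality along W shows that the Hessians agree on W×V.

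For v ∈ U, put v_t = O_t v. Then

$$
\tfrac{d}{dt}D^2\Phi(X_t)[v_t,v_t]=D^3\Phi(X_t)[\dot X_t,v_t,v_t]+2D^2\Phi(X_t)[\dot v_t,v_t].
$$

The first term vanishes by Lemma 6. The second vanishes because $\dot v_t\in W(t)$ and v_t ∈ U(t). So the Hessians also agree on U×U. □

**Proof of Property 3:** The two families give every word the same value at z, so they generate the same W. We show by induction on s that their derivatives up to order s agree on W. The induction runs **simultaneously over all pairs of families and all tuples that satisfy the hypothesis**. The case s = 2 is the hypothesis itself.

Assume the statement for some s ≥ 2. Fix u ∈ U and construct O_t for the first family. The tuple z is regular for (Φ_i∘O_t), because O_t z = z(t) is regular for (Φ_i). By Lemma 7, the induction hypothesis applies to these two families. Hence

$$
D^s\Phi(O_tz_1)[O_tv,\dots,O_tv]
$$

is constant in t for every v ∈ V. Differentiating at t = 0 gives

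$$
D^{s+1}\Phi(z_1)[u,v,\dots,v]=-s\,D^s\Phi(z_1)[\Delta v,v,\dots,v]. \tag{8}
$$

The second family satisfies (8) as well, and by Lemma 7 it has the same Δ. So Ψ = Φ − Φ′ satisfies D^{s+1}Ψ(z₁)[u,·,…,·] = 0 for all u ∈ U. The same is true for u ∈ W, because D^sΨ vanishes on W. Thus D^{s+1}Ψ(z₁) = 0.

Exchanging the first generator preserves the hypothesis. So D^{s+1}Ψ vanishes on a neighborhood of z₁ in W, and hence on W. This completes the induction. Every derivative of the polynomial Ψ vanishes at z₁, so Ψ = 0. □

**Proof of Property 4:** A symmetry that fixes z fixes the value of every word, so it fixes W.

Conversely, let ρ = P_W − P_U, whose fixed subspace is exactly W. For w ∈ W, it fixes ∇Φ(w) and commutes with ∇²Φ(w). Hence Φ∘ρ and Φ agree to second order on W. Since ρz = z, the tuple z is regular for both families. By Property 3, ρ is a symmetry.

If there are finitely many symmetries, almost every z is fixed only by the identity. The maximal dimension of ⟨z⟩ is then d. □

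### B.3 Proof of Property 1 (Universality)

Consider networks of order 48 whose first layer has A = 0 in (1). Their channels are continuous functions on 𝒦×Ω⁴⁸. Let 𝒩 be the uniform closure of the linear combinations of these channels.

Networks can be run in parallel, and they can be padded to equal depth using t = ReLU(t) − ReLU(−t). Pointwise ReLU layers approximate multiplication on compact sets. So 𝒩 is an algebra containing the constants. It is also closed under the integral operators in (1).

Name the 48 vector variables x, z₁,…,z₄₃, ξ, η, ζ, ζ′. Consider a polynomial in these variables whose coefficients depend on f and whose degree is bounded independently of f. Call it **computable** if each of its multihomogeneous components restricts to an element of 𝒩.

**Lemma 8** *Computable polynomials are closed under sums, products, and O(d)-equivariant linear operators on polynomials.*

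**Proof:** Only the last claim needs proof. Polynomials of a fixed multidegree restrict injectively to Ω⁴⁸. Choose a basis (e_j) of them that is orthonormal in L²(Ω⁴⁸). On their span, an equivariant operator Λ has the kernel

$$
\sum_j(\Lambda e_j)(\mathbf x)\,e_j(\mathbf x').
$$

This kernel does not depend on the basis, so it is O(d)-invariant. By Fact 4, it is allowed in (1). The same argument applies to each multihomogeneous component of the output. □

To each pair (f,x) we attach the family ℱ_{f,x} consisting of

$$
\Phi_*(v)=\langle x,v\rangle,\qquad \Phi_{i,p}(v)=\int_\Omega\langle v,y\rangle^pf_i(y)\,dy\quad(1\le i\le c,\ p\ge0).
$$

Let X and X̃ range over words with rational coefficients, and let Φ range over this family. Let ψ(f,x,z) be the countable list of

- all values Φ(X), and
- all traces of finite products of the matrices X X̃^⊤ and ∇²Φ(X).

**Lemma 9** *Every entry of ψ is computable.*

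**Proof:** Inner products of the variables are computable, by integrating a constant channel against a kernel. Each Φ_{i,p}(ζ) is computed by a first layer.

Call a vector X computable if ⟨X,ξ⟩ is, and a matrix M computable if ⟨ξ,Mη⟩ is. Renaming variables is equivariant, as are the operators ξ·∂_ζ and ∂_ζ·∂_{ζ′}. If Ψ is homogeneous of degree n in ζ, then

$$
\Psi(X)=(n!)^{-2}(\partial_\zeta\cdot\partial_{\zeta'})^n\big[\Psi(\zeta)\langle X,\zeta'\rangle^n\big].
$$

Apply this to Φ, to (ξ·∂_ζ)Φ and to (ξ·∂_ζ)(η·∂_ζ)Φ. It shows that Φ(X), ∇Φ(X) and ∇²Φ(X) are computable whenever X is. By induction, all words are computable, and hence so are the matrices X X̃^⊤.

Matrix products and traces are given by

$$
\langle\xi,MM'\eta\rangle=(\partial_\zeta\cdot\partial_{\zeta'})\big[\langle\xi,M\zeta\rangle\langle\zeta',M'\eta\rangle\big],\qquad \operatorname{tr}M=(\partial_\xi\cdot\partial_\eta)\langle\xi,M\eta\rangle .
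$$

Lemma 8 completes the proof. □

Let 𝒩₁ be the closed subalgebra of 𝒩 whose elements depend only on (f,x).

**Lemma 10** *If (f,x) and (f′,x′) in 𝒦×Ω give the same value to every element of 𝒩₁, then f′ = f∘O⁻¹ and x′ = Ox for some O ∈ O(d).*

**Proof:** Let z be uniformly distributed on the product of 43 unit balls of V. Averaging over z is an equivariant operator on polynomials. By Lemmas 8 and 9, every mixed moment of the entries of ψ therefore lies in 𝒩₁. Each entry is bounded, so ψ(f,x,z) and ψ(f′,x′,z) have the same law on ℝ^ℕ.

For each of the two families, the regular tuples in the product of balls form a σ-compact set of full measure. The images of these two sets under ψ are σ-compact and have full measure under the common law, so they intersect. We obtain a tuple z that is regular for ℱ_{f,x}, and a tuple z′ that is regular for ℱ_{f′,x′}, with

$$
\psi(f,x,z)=\psi(f',x',z').
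$$

We use primes for objects built from (f′,x′,z′). By Fact 4, there is an orthogonal O such that, for all rational words,

$$
(OX)(O\tilde X)^{\top}=X'\tilde X'^{\top},\qquad O\,\nabla^2\Phi(X)\,O^{\top}=\nabla^2\Phi'(X').
$$

The first equation gives OX = ±X′, with a single sign for all words. Replacing O by −O if necessary, we may assume that OX = X′. In particular, Oz = z′ and O∇Φ(X) = ∇Φ′(X′). We also have Φ(X) = Φ′(X′), since these values are entries of ψ.

The values of rational words are dense in ⟨z⟩. So each Φ′∘O agrees with Φ to second order on ⟨z⟩. The tuple z is regular for both families, because Oz = z′. Property 3 now gives Φ′∘O = Φ for every member of the family.

For Φ_*, this says that x′ = Ox. For the Φ_{i,p}, it says that f′∘O and f have the same integrals against all polynomials. Hence f′∘O = f in L². □

**Proof of Property 1:** Let Π_n be the L² projection onto polynomials of degree at most n. It commutes with O(d), and it converges to the identity uniformly on the compact set ℛ[𝒦]. Choose n such that

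$$
\sup_{f\in\mathcal K}\|\mathcal R[f]-\Pi_n\mathcal R[f]\|_{L^2}<\varepsilon/2 .
$$

Each component of (f,x) ↦ (Π_nℛ[f])(x) is continuous on 𝒦×Ω. By equivariance and Lemma 10, it takes equal values at any two points that 𝒩₁ does not separate. By the Stone–Weierstrass theorem, it belongs to 𝒩₁.

Some network therefore approximates this vector-valued function within ε/2, uniformly on 𝒦×Ω⁴⁸. Averaging over the last 47 points does not increase the error, and this gives the required 𝒯.

For an invariant map into ℝ^{c′}, regard its values as constant signals, apply the result just proved, and average over the remaining point. □
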